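\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\opt}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Mode-preserving time-limited $\mathcal{H}_2$-model order reduction is near-optimal for Gaussian output matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited pseudo-optimal reduction can construct, without iteration, a stable model that retains selected modes of the original system. We compare its error with the global minimum of the time-limited $\mathcal{H}_2$ error over all real models of order $r$, stable or not. The original system is stable, controllable, and in real modal form, with $m$ inputs and $p$ outputs. Its poles and input matrix are otherwise arbitrary, and its output matrix has independent standard Gaussian entries. We prove that $(1+\eta)(1+m/p)r$ modes, selected deterministically from the time-limited Gramian, attain the minimum up to a factor that depends only on $\eta$ and the confidence level. The threshold $1+m/p$ is sharp for models that retain poles together with their input directions. With $O((1+m/p)\,r\,\varepsilon^{-1}\log(2/\varepsilon))$ modes, the mean-square error is within a factor $1+\varepsilon$ of the optimum. No constant depends on the system or on the time horizon. A real realization needs at most two states per retained mode. The main step is a lower bound on the globally optimal error in terms of Gramian eigenvalues, which holds for every linear system with a Gaussian perturbation of its output matrix. An example shows that no such near-optimality can hold for all output matrices.
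\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a large state-space model by a reduced-order model (ROM) with nearly the same input-output behavior. Balanced truncation \cite{moore} and the iterative rational Krylov algorithm \cite{irka} are the usual standards of accuracy. Both move the poles freely, so the modes of the ROM need not be modes of the physical system.

Modal methods keep a subset of the original poles \cite{davison}. They preserve stability, and each retained state keeps its physical meaning. The poles are commonly ranked by the size of their residues \cite{rommes}, and the discarded modes can be compensated by a least-squares fit \cite{litz}. In \cite{vuillemin}, the best modal truncation is found by integer programming in several norms, including the time-limited $\mathcal{H}_2$-norm. That model is optimal among modal truncations only. Modal methods are generally regarded as much less accurate than methods with free poles.

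When only an interval $[0,T]$ is of interest, the Gramians can be restricted to it \cite{gawronski}. Error bounds for the resulting truncation are given in \cite{rk,redmann}. First-order conditions for the time-limited $\mathcal{H}_2$ problem are derived in \cite{goyal,sinani}. The iterations in \cite{goyal,das} satisfy them approximately, and the descent method in \cite{sinani} seeks a local minimum. None of these methods guarantees a stable ROM or an error close to the global minimum.

Zulfiqar, Sreeram, and Du \cite{zsd} extended pseudo-optimal reduction \cite{wolf} and cumulative reduction \cite{panzer} to finite intervals. Their algorithm TLPORK enforces a subset of the optimality conditions. It needs no iteration, gives a stable ROM, and can preserve chosen modes. Its cumulative form TLCURE has a nonincreasing error. They recommend interpolating at the mirror images of dominant poles, note that no theory assures the quality of any choice, and examine numerically what is lost by dropping the other optimality conditions. This leaves a basic question: how much larger must an iteration-free, mode-preserving ROM be to compete with the best ROM of order $r$?

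In this paper, we answer this question for Gaussian output matrices. Let the system be stable and controllable, with $m$ inputs and $p$ outputs. Let $A$ be in real modal form, and let $C$ have independent standard Gaussian entries. The poles may be complex, clustered, or lightly damped. Since $B$ is arbitrary, so are the strengths of the modes. We give a deterministic rule that selects $k$ modes for TLPORK, and we prove the following.
\begin{itemize}
\item[(a)] If $k\ge(1+\eta)(1+m/p)r$, the error exceeds the global minimum at order $r$ by a factor that depends only on $\eta$ and the confidence level.
\item[(b)] With $k=O((1+m/p)\,r\,\varepsilon^{-1}\log(2/\varepsilon))$, the mean-square error is at most $1+\varepsilon$ times that of the globally optimal ROM. Here $0<\varepsilon\le1$ and the implied constant is absolute.
\item[(c)] If $mp$ divides $r$ and $k<(1+m/p)r$, no ROM that retains $k$ poles with their input directions has a guarantee of type (a).
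\end{itemize}
For a single-input single-output (SISO) system, the threshold is thus $2r$ modes. The ROM has order $k$ in complex arithmetic and at most $2k$ in real arithmetic. Statements (a) and (b) extend, with an explicit extra factor, to small Gaussian perturbations of any fixed output matrix. Some assumption on $C$ is necessary, as an example in Section IV shows.

The difficulty is to bound from below the minimum of a nonconvex problem in which the poles are chosen after $C$ is known. On the infinite horizon, lower bounds for rational $\mathcal{H}_2$ approximation are obtained from Hankel operators \cite{bcq,bbccz}. For Gaussian vectors, linear and nonlinear approximation in orthonormal bases are compared in \cite{lt}. We are not aware of an earlier bound that matches the error of a modal method for arbitrary complex poles. Theorems 1 and 2 provide such bounds. On a finite horizon, they need no assumption on $A$ or $B$.

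Several ingredients are borrowed. The selection rule and its upper bound are those of volume sampling \cite{drvw,dr,gs}. The rational form of the Fourier coefficients of an exponential sum is used in \cite{ppd}. Lower bounds from counting components of algebraic sets go back to Vitushkin and Warren \cite{warren,yc}, and the perturbation step in Lemma 3 follows an idea used in \cite{bl}. Gaussian Hankel matrices are used to study exponential sums in \cite{cqxy}. Our contribution is to obtain lower bounds for an arbitrary Gramian, at the exact parameter count, with constants free of all dimensions.

\section{Preliminaries}
Let $H(s)=C(sI-A)^{-1}B$ with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $C\in\R^{p\times n}$. Its impulse response is $h(t)=Ce^{At}B$. The horizon is $T\in(0,\infty]$, and $A$ is assumed Hurwitz if $T=\infty$. The time-limited controllability Gramian is
\[
P_T=\int_0^Te^{At}BB^\top e^{A^\top t}\,dt .
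\]
Further notation is listed in Table \ref{tab}.

\begin{table}[!h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|c|l|}\hline
$|\cdot|$ & Euclidean norm of a vector, Frobenius norm of a matrix\\
$\|\cdot\|_2$, $\|\cdot\|_{HS}$ & Operator norm, Hilbert--Schmidt norm\\
$M^\top$, $M^*$ & Transpose, adjoint\\
$\mu_1\ge\mu_2\ge\cdots$ & Eigenvalues of $P_T$, with $\mu_i=0$ for $i>n$\\
$c_i(M)$ & Sum of the $i\times i$ principal minors of $M$, with $c_0=1$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Definition 1.} The time-limited $\mathcal{H}_2$-norm is $\|h\|_T=(\int_0^T|h(t)|^2dt)^{1/2}$. Let $\mathcal{R}_r$ be the set of impulse responses $g(t)=\hat Ce^{\hat At}\hat B$ of real systems of order at most $r$, where $r\ge1$. The globally optimal error is
\[
\opt_r=\inf_{g\in\mathcal{R}_r}\|h-g\|_T .
\]
No stability constraint is imposed on $\hat A$.

\medskip\noindent\textbf{Definition 2.} For an integer $K\ge1$, the weighted tail of the Gramian is
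\begin{equation}\label{phi}
\Phi_K=\min_{0\le j<K}\ \frac{K}{K-j}\sum_{i>j}\mu_i .
\end{equation}

\noindent\textbf{Definition 3.} The output matrix is \emph{Gaussian} if
\begin{equation}\label{gauss}
C=C_0+\delta G,
\end{equation}
where $C_0\in\R^{p\times n}$ is fixed, $\delta>0$, and the entries of $G$ are independent standard normal variables.

\subsection{TLPORK with Preserved Modes \cite{zsd}}
Suppose that $(A,B)$ is controllable and that $A=V\Lambda V^{-1}$ is Hurwitz, with $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. We take the eigenvectors to be real or in conjugate pairs, and we set $\kappa=\|V\|_2\|V^{-1}\|_2$. Every diagonalizable system can be brought to \emph{real modal form}, in which $A$ is block diagonal with real scalars and blocks $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$. In this form, $V$ can be chosen unitary, so that $\kappa=1$.

Let $b_j$ be the $j$th row of $V^{-1}B$. The $j$th \emph{mode} is the function $e^{\lambda_jt}b_j$. The Gram matrix of the modes on $[0,T]$ is $\mathcal{P}=V^{-1}P_TV^{-*}\succ0$. For $S\subset\{1,\dots,n\}$, apply TLPORK with the interpolation points $-\bar\lambda_j$ and tangential directions $b_j^*$, $j\in S$. By \cite[Theorem 1]{zsd}, the ROM has these modes, and its output matrix solves the normal equations. It can therefore be written as
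\begin{equation}\label{rom}
\hat A=\Lambda_{S,S},\qquad \hat B=(V^{-1}B)_{S,:},\qquad \hat C=CV\mathcal{P}_{:,S}\mathcal{P}_{S,S}^{-1}.
\end{equation}
Each row of its impulse response $h_S$ is the orthogonal projection of the corresponding row of $h$ onto the retained modes. Hence
\begin{equation}\label{err}
\|h-h_S\|_T^2=\tr(CVR_SV^*C^\top),\qquad R_S=\mathcal{P}-\mathcal{P}_{:,S}\mathcal{P}_{S,S}^{-1}\mathcal{P}_{S,:}.
\end{equation}
Enlarging $S$ cannot increase the error. In particular, adding the missing conjugate modes gives a real ROM of order at most $2|S|$ that is at least as accurate.

\subsection{Three Known Inequalities}
\noindent\textbf{(F1)} \cite{milnor} A subset of $\R^M$ defined by polynomial equations of degree at most two has at most $3^M$ connected components.

\smallskip\noindent\textbf{(F2)} \cite{buchholz} Let $X=\sum_i\gamma_iX_i$ be a finite sum with independent standard normal $\gamma_i$ and fixed self-adjoint matrices $X_i$. For every integer $q\ge1$,
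\[
\EE\tr X^{2q}\le(2q-1)!!\,\tr(\EE X^2)^q\le q^q\tr(\EE X^2)^q .
\]
By finite-rank approximation, the same holds for Hilbert--Schmidt operators.

\smallskip\noindent\textbf{(F3)} \cite{ledoux} If $f$ is $\ell$-Lipschitz in the Frobenius norm and $u>0$, then $\PP\{f(G)>\EE f(G)+\ell u\}\le e^{-u^2/2}$.

\section{Main Results}
We first prove two lower bounds on $\opt_r$ in terms of $\Phi_K$. We then select $K-1$ modes whose error is bounded above by the same quantity. Throughout, we write
\[
d=r(m+p),\qquad N=pK,\qquad \tau=\Phi_K/K .
\]
Here $d$ is the number of parameters of a ROM of order $r$.

\subsection{A Lower Bound at the Parameter Count}
Both lower bounds are trivial if $\Phi_K=0$, so we assume $\Phi_K>0$. The first lemma removes the large eigenvalues of the Gramian.

\begin{lemma}
There is a symmetric matrix $W$ with $0\preceq W\preceq I$ such that
\begin{equation}\label{flat}
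WP_TW\preceq\tau I,\qquad \tr(WP_TW)=K\tau .
\end{equation}
\end{lemma}
\textbf{Proof.} Let $W$ have the eigenvectors of $P_T$ and the eigenvalues $\min\{1,\sqrt{\tau/\mu_i}\}$, read as $1$ if $\mu_i=0$. Then $WP_TW$ has the eigenvalues $\min\{\mu_i,\tau\}$, and their sum is $\min_{j\ge0}(j\tau+\sum_{i>j}\mu_i)$. By (\ref{phi}), each term with $j<K$ is at least $K\tau$, and one of them equals $K\tau$. The terms with $j\ge K$ are also at least $K\tau$.\done

The matrix $G$ has the same law as $G_1W+G_2(I-W^2)^{1/2}$, where $G_1$ and $G_2$ are independent copies of $G$. We divide by $\delta$ and condition on $G_2$. Moreover, $\opt_r$ is nondecreasing in $T$, and $\Phi_K$ converges to its infinite-horizon value when $A$ is Hurwitz. It is therefore enough to prove Theorems 1 and 2 when
\begin{equation}\label{red}
T<\infty,\qquad \delta=1,\qquad C=C_1+G_1W,
\end{equation}
where $C_1$ is an arbitrary fixed matrix.

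Next, we pass to coordinates in which the ROMs satisfy algebraic equations. Consider the functions $\sqrt{2/T}\cos(\omega t)\,\mathbf e$ and $\sqrt{2/T}\sin(\omega t)\,\mathbf e$, where $\omega$ is a positive odd multiple of $\pi/T$ and $\mathbf e$ is a coordinate vector of $\R^m$. They form an orthonormal basis $\{\psi_x\}$ of $L^2(0,T;\R^m)$. Put
\[
a_x=\int_0^Te^{At}B\psi_x(t)\,dt\in\R^n,\qquad g_x=\int_0^Tg(t)\psi_x(t)\,dt\in\R^p .
\]
Parseval's identity gives
\begin{equation}\label{pars}
\sum_xa_xa_x^\top=P_T,\qquad \|h-g\|_T^2=\sum_x|Ca_x-g_x|^2 .
\end{equation}

For a ROM of order $r$, let $o_1,o_2,\dots$ be the successive rows of $\hat C,\hat C\hat A,\hat C\hat A^2,\dots$, so that $o_{j+p}=o_j\hat A$. We call the ROM \emph{regular} if $o_1,\dots,o_r$ are independent and $\hat A$ has no eigenvalue on the imaginary axis. The first condition is the nonvanishing of a polynomial. This polynomial is not identically zero, since $o_1,\dots,o_r$ can be made the coordinate vectors by taking $\hat A$ to be a shift by $p$ places. Regular ROMs are thus dense in $\mathcal{R}_r$.

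Since $e^{-\mathrm i\omega T}=-1$, a regular ROM satisfies
\begin{equation}\label{four}
g_x=\operatorname{Re}\big(\hat C(\mathrm i\omega_xI-\hat A)^{-1}\tilde Bv_x\big),\qquad \tilde B=(I+e^{\hat AT})\hat B .
\end{equation}
Here $v_x=\sqrt{2/T}\,\mathbf e$ for a cosine and $v_x=\mathrm i\sqrt{2/T}\,\mathbf e$ for a sine. The matrix exponential has been absorbed into the input matrix.

\medskip\noindent\textbf{Definition 4.} A set $X\subset\R^N$ is \emph{$d$-quadratic} if there is a polynomial map $F:\R^d\times\R^N\times\R^N\to\R^{2N}$ of degree at most two with the following property. For each $y\in X$, there are $\vartheta$ and $y'$ such that $F(\vartheta,y,y')=0$ and the Jacobian of $F$ with respect to $(y,y')$ is invertible at this point.

\medskip This property is preserved by invertible affine maps of $\R^N$.

\begin{lemma}
For any indices $x_1,\dots,x_K$, the set of vectors $(g_{x_1},\dots,g_{x_K})$ of regular ROMs of order $r$ is $d$-quadratic.
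\end{lemma}
\textbf{Proof.} Write $o_{r+l}=\sum_{j\le r}\alpha_{lj}o_j$ for $l=1,\dots,p$, and set $\beta_j=o_j\tilde B$ for $j\le r$. Then $\vartheta=(\alpha,\beta)$ has $pr+rm=d$ real entries.

Fix one index $x$ and let $s=\mathrm i\omega_x$. For $z\in\mathbb{C}^p$, define $\zeta_1,\dots,\zeta_{r+p}$ by
\[
\zeta_j=z_j\quad(j\le p),\qquad \zeta_{j+p}=s\zeta_j-\beta_jv_x\quad(j\le r).
\]
These are linear functions of $(z,\beta)$. Hence the $p$ complex equations
\begin{equation}\label{quad}
\zeta_{r+l}-\sum_{j\le r}\alpha_{lj}\zeta_j=0,\qquad l=1,\dots,p,
\end{equation}
have degree at most two in $(\vartheta,z)$ and are affine in $z$. They hold for $z=\hat C(sI-\hat A)^{-1}\tilde Bv_x$, because then $\zeta_j=o_j(sI-\hat A)^{-1}\tilde Bv_x$ for all $j\le r+p$.

To see that the linear part in $z$ is invertible, suppose that $z$ solves (\ref{quad}) with $\beta$ replaced by zero. Choose $w\in\mathbb{C}^r$ with $o_jw=\zeta_j$ for $j\le r$. By (\ref{quad}), this identity holds for all $j\le r+p$. Therefore
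\[
o_j\hat Aw=\zeta_{j+p}=s\,o_jw\qquad(j\le r),
\]
and so $\hat Aw=sw$. Regularity gives $w=0$, and hence $z=0$.

Let $F$ consist of the real and imaginary parts of (\ref{quad}) for $x_1,\dots,x_K$, with a separate variable $z=y_i+\mathrm iy_i'$ for each $i$. The claim follows from (\ref{four}).\done

\begin{lemma}
Let $X\subset\R^N$ be $d$-quadratic with $d<N$. Let $Y$ be a Gaussian vector with any mean, whose covariance $\Sigma$ satisfies $\tr\Sigma\le N$ and $\det\Sigma\ge(2e^2)^{-N}$. Then, for $0<\theta\le1$,
\[
\PP\{\dist(Y,X)<2\theta\sqrt N\}\le2000^N\theta^{N-d}.
\]
\end{lemma}
\textbf{Proof.} After a translation and a rotation, the coordinates $Y_i$ are independent and centered, with standard deviations $\sigma_i$. Divide $\R^N$ into closed cubes with vertices in $\theta\mathbb{Z}^N$. A \emph{flat} is an affine subspace obtained by fixing the coordinates in a set $J$, possibly empty, at values in $\theta\mathbb{Z}$.

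For $f\in\R^{2N}$, let $X_f$ be the projection of $F^{-1}(f)$ onto the variable $y$. If a flat has $|J|>d$, then the triples $(\vartheta,y,y')$ with $y$ in that flat form a space of dimension less than $2N$. Its image under $F$ is a null set. There are countably many flats, so for almost every $f$ the set $X_f$ meets no flat with $|J|>d$. By the inverse function theorem, $\dist(y,X_f)\to0$ as $f\to0$ for every $y\in X$. By Fatou's lemma, it suffices to prove the bound for each such $X_f$ in place of $X$.

For every flat with $|J|\le d$, consider the points of $F^{-1}(f)$ whose $y$-part lies in the flat. By (F1), this set has at most $3^{d+2N}\le27^N$ components. Choose one point in each component and \emph{mark} its $y$-part.

Every cube that meets $X_f$ contains a marked point. Indeed, take a closed face of least dimension that meets $X_f$, possibly the cube itself. Its affine hull is a flat with $|J|\le d$. One of the components over this flat projects onto a connected subset of the flat that meets the face. This subset avoids the relative boundary of the face, by minimality. It therefore lies in the face, together with its marked point.

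A cube has diameter $\theta\sqrt N$. Thus $\dist(Y,X_f)<2\theta\sqrt N$ implies that $|Y-y|\le3\theta\sqrt N$ for some marked point $y$. For a fixed $y$, this event has probability at most $e^{N/2}\prod_i\varphi_i(y_i)$, where
\[
\varphi_i(a)=\EE\exp\big(-(Y_i-a)^2/(18\theta^2)\big).
\]
Bounding the density of $Y_i$ by its maximum gives $\varphi_i(a)\le3\theta/\sigma_i$. Comparing a sum with an integral gives $\sum_{a\in\theta\mathbb{Z}}\varphi_i(a)\le1+3\sqrt{2\pi}<8.6$. We use the first estimate for $i\notin J$ and the second for $i\in J$. The sum over all marked points is then at most
\[
(27\sqrt e)^N\sum_{|J|\le d}8.6^{|J|}\prod_{i\notin J}\frac{3\theta}{\sigma_i}
\le\frac{(27\sqrt e)^N\theta^{N-d}}{\sqrt{\det\Sigma}}\prod_{i=1}^N(3+8.6\,\sigma_i).
\]
The mean of the $\sigma_i$ is at most one, so the last product is at most $11.6^N$. Finally, $27\sqrt e\cdot\sqrt2\,e\cdot11.6<2000$.\done

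\begin{theorem}
Let $(A,B)$ be any real pair, with $A$ Hurwitz if $T=\infty$, and let $C$ be Gaussian as in (\ref{gauss}). If $N=pK$ exceeds $d=r(m+p)$, then for every $\theta>0$,
\[
\PP\big\{\opt_r<\theta\,\delta\sqrt{p\,\Phi_K}\big\}\le e^{10N}\theta^{N-d}.
\]
\end{theorem}
\textbf{Proof.} We may assume (\ref{red}) and $\theta\le1$. By (\ref{flat}) and (\ref{pars}), the numbers $\rho_x=|Wa_x|^2/\Phi_K$ form a probability distribution. On its support, the unit vectors $u_x=Wa_x/|Wa_x|$ satisfy
\begin{equation}\label{iso}
\sum_x\rho_xu_xu_x^\top\preceq I/K .
\end{equation}
Draw $x_1,\dots,x_K$ from $\rho$, independently of each other and of $G_1$. Put $\gamma_i=(K-i+1)/K$, so that $\prod_i\gamma_i=K!/K^K\ge e^{-K}$. Let $\Delta_i$ be the squared distance from $u_{x_i}$ to the span of $u_{x_1},\dots,u_{x_{i-1}}$. We call the sample \emph{spread} if $\Delta_i\ge\gamma_i/2$ for all $i$.

Define $Y=(Y_1,\dots,Y_K)\in\R^N$ by
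\[
Y_i=\sqrt{\frac{\gamma_i}{\Phi_K\rho_{x_i}}}\;Ca_{x_i}.
\]
Let $X$ be the set in Lemma 2 with its $K$ blocks scaled by the same factors. It depends on the sample but not on $G_1$. Let $\Omega$ be the event that the sample is spread and $\dist(Y,X)<2\theta\sqrt N$. We estimate $\PP(\Omega)$ in two ways.

First, fix a spread sample. Then $Y_i$ is a constant vector plus $\sqrt{\gamma_i}\,G_1u_{x_i}$. The covariance of $Y$ is $\Gamma\otimes I_p$, where $\Gamma$ is the Gram matrix of the vectors $\sqrt{\gamma_i}\,u_{x_i}$. We have $\tr\Gamma\le K$ and $\det\Gamma=\prod_i\gamma_i\Delta_i\ge(2e^2)^{-K}$. Lemmas 2 and 3 give
\begin{equation}\label{up}
\PP(\Omega)\le2000^N\theta^{N-d}.
\end{equation}

Second, fix $G_1$ such that $\opt_r^2<\theta^2p\Phi_K$, and choose a regular ROM $g$ with $\|h-g\|_T^2<\theta^2p\Phi_K$. Condition on $x_1,\dots,x_{i-1}$. By (\ref{iso}), the mean of $\Delta_i$ is at least $1-(i-1)/K=\gamma_i$. Since $\Delta_i\le1$, the event $\Delta_i\ge\gamma_i/2$ has probability at least $\gamma_i/2$. By (\ref{pars}) and Markov's inequality, the estimate
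\begin{equation}\label{small}
\frac{\gamma_i}{\Phi_K\rho_{x_i}}\,|Ca_{x_i}-g_{x_i}|^2<4\theta^2p
\end{equation}
fails with probability at most $\gamma_i/4$. Both requirements therefore hold for all $i$ with probability at least $\prod_i(\gamma_i/4)\ge(4e)^{-K}$. In that case, summing (\ref{small}) over $i$ shows that $\Omega$ occurs. Thus
\[
\PP(\Omega)\ge(4e)^{-K}\,\PP\{\opt_r^2<\theta^2p\Phi_K\}.
\]
The theorem follows from (\ref{up}), because $K\le N$ and $8000e<e^{10}$.\done

\subsection{A Lower Bound with Constant Close to One}
Theorem 1 applies as soon as $N>d$, but its constant is large. When $N$ is well above $d$, a different argument loses almost nothing.

\begin{theorem}
Let $(A,B)$, $T$, and $C$ be as in Theorem 1. If $L=pK/(r\max\{m,p\})>16$, then
\[
\EE\,\opt_r^2\ge\Big(1-\frac{108\ln L}{L}\Big)\,\delta^2p\,\Phi_K .
\]
\end{theorem}
\textbf{Proof.} Assume (\ref{red}), and write $h=h_1+\xi$ with $\xi(t)=G_1We^{At}B$. By (\ref{flat}),
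\begin{equation}\label{cov}
\EE\|\xi\|_T^2=N\tau,\qquad \EE\langle\xi,f\rangle^2\le\tau\|f\|_T^2\quad\text{for all }f\in L^2(0,T;\R^{p\times m}).
\end{equation}

\emph{Step 1: removal of the mean.} Let $g(\xi)\in\mathcal{R}_r$ be a nearly optimal ROM, chosen measurably from a countable dense family, and let $E=h_1+\xi-g(\xi)$. Let $(\xi',E')$ be an independent copy of $(\xi,E)$. The difference of two elements of $\mathcal{R}_r$ lies in the cone $\mathcal{R}_{2r}$, and $\xi-\xi'$ has the law of $\sqrt2\,\xi$. Hence
\[
\EE\|E\|_T^2\ge\tfrac12\EE\|E-E'\|_T^2\ge\tfrac12\EE\dist(\xi-\xi',\mathcal{R}_{2r})^2=\EE\dist(\xi,\mathcal{R}_{2r})^2 .
\]
Letting $g(\xi)$ approach optimality gives
\begin{equation}\label{width}
\EE\,\opt_r^2\ge N\tau-\EE\sup\{\langle g,\xi\rangle^2:\ g\in\mathcal{R}_{2r},\ \|g\|_T=1\}.
\end{equation}

\emph{Step 2: a low-rank representation.} For a function $f$ on $(0,T)$, put $f^{(1)}(t)=f(t)$ and $f^{(2)}(t)=f(T-t)$. Let $w(t,s)=(ts)^{1/4}/(t+s)$ if $t+s<T/2$, and let $w(t,s)=0$ otherwise. For $i=1,2$, let $\mathcal{L}_i$ and $\mathcal{M}_i$ be the integral operators from $L^2(0,T/2;\R^m)$ to $L^2(0,T/2;\R^p)$ with the kernels
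\[
(ts)^{-1/4}g^{(i)}(t+s)\qquad\text{and}\qquad w(t,s)\,\xi^{(i)}(t+s).
\]
Set $\mathcal{L}=\mathcal{L}_1\oplus\mathcal{L}_2$ and $\mathcal{M}=\mathcal{M}_1\oplus\mathcal{M}_2$. We integrate along the lines on which $t+s$ is constant, using $\int_0^1(x(1-x))^{-1/2}dx=\pi$ and $\int_0^1(x(1-x))^{1/2}dx=\pi/8$. This gives
\[
\langle\mathcal{L},\mathcal{M}\rangle_{HS}=\langle g,\xi\rangle,\qquad
\|\mathcal{L}\|_{HS}^2\le2\pi\|g\|_T^2,\qquad
\|\mathcal{M}\|_{HS}^2=\frac{\pi}{8}\|\xi\|_T^2 .
\]
If $g\in\mathcal{R}_{2r}$, then both $g^{(1)}$ and $g^{(2)}$ lie in $\mathcal{R}_{2r}$. Since $e^{\hat A(t+s)}=e^{\hat At}e^{\hat As}$, the rank of $\mathcal{L}$ is at most $4r$. The supremum in (\ref{width}) is therefore at most $2\pi\sum_{j\le4r}s_j^2$, where $s_1\ge s_2\ge\cdots$ are the singular values of $\mathcal{M}$.

\emph{Step 3: the singular values.} The weight $w$ is symmetric, and
\[
\int w(t,s)^2dt\le\int_0^\infty\frac{\sqrt x}{(1+x)^2}\,dx=\frac\pi2 .
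\]
For a fixed function $\phi$, apply (\ref{cov}) to each of the $p$ components of $(\mathcal{M}_i\phi)(t)$. This yields
\[
\EE\|\mathcal{M}_i\phi\|^2\le p\tau\iint w(t,s)^2|\phi(s)|^2\,ds\,dt\le\frac\pi2\,p\tau\|\phi\|^2 .
\]
The adjoint satisfies the same estimate with $m$ in place of $p$. Thus $\EE\mathcal{M}^*\mathcal{M}$ and $\EE\mathcal{M}\mathcal{M}^*$ both have norm at most $v=\frac\pi2\tau\max\{m,p\}$. Applying (F2) to $\left[\begin{smallmatrix}0&\mathcal{M}\\\mathcal{M}^*&0\end{smallmatrix}\right]$ gives
\[
\EE\sum_js_j^{2q}\le q^qv^{q-1}\,\frac{\pi N\tau}{8}.
\]
By the inequalities of H\"older and Jensen,
\[
2\pi\,\EE\sum_{j\le4r}s_j^2\le2\pi q\,(4rv)^{1-1/q}\Big(\frac{\pi N\tau}{8}\Big)^{1/q}
=4\pi^2q\Big(\frac L{16}\Big)^{1/q}\frac{N\tau}{L}.
\]
Take $q=\lceil\ln(L/16)\rceil$. Then $q\le\ln L$ and $(L/16)^{1/q}\le e$. Since $4\pi^2e<108$ and $N\tau=p\Phi_K$, the claim follows from (\ref{width}).\done

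\subsection{Selection of the Modes}
We return to the setting of Section II-A and fix $1\le k<n$. For a set $S$ with $|S|=i\le k$, define
\begin{equation}\label{index}
\mathcal{J}(S)=(k-i+1)\,\frac{c_{k-i+1}(R_S)}{c_{k-i}(R_S)},\qquad R_\emptyset=\mathcal{P}.
\end{equation}
The following algorithm applies the derandomized volume sampling of \cite{dr,gs} to the modes. The selection does not use $C$.

\medskip\noindent\textbf{Algorithm 1: TLPORK with selected modes}\\
\textbf{Input:} Model $(A,B,C)$, horizon $T$, number of modes $k$.\\
\textbf{Output:} ROM $(\hat A,\hat B,\hat C)$.\\
(i) Compute the modes and their Gram matrix $\mathcal{P}$. Set $S=\emptyset$.\\
(ii) Repeat $k$ times: add to $S$ an index $j\notin S$ that minimizes $\mathcal{J}(S\cup\{j\})$.\\
(iii) If a real ROM is required, add the missing conjugate modes to $S$.\\
(iv) Form the ROM (\ref{rom}).

\begin{lemma}[\cite{gs}]
After step (ii), $\tr(VR_SV^*)\le\kappa^2\Phi_{k+1}$.
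\end{lemma}
\textbf{Proof.} We recall the argument. For $S\subset U$, the Schur determinant formula gives
\[
\det\mathcal{P}_{U,U}=\det\mathcal{P}_{S,S}\,\det(R_S)_{U\setminus S,U\setminus S},\qquad
\det\mathcal{P}_{U,U}\,\tr R_U=\sum_{j\notin U}\det\mathcal{P}_{U\cup\{j\},U\cup\{j\}}.
\]
Hence $\mathcal{J}(S)$ is the average of $\tr R_U$ over the $k$-element sets $U\supset S$, with weights $\det\mathcal{P}_{U,U}$. For $|S|<k$, it is therefore a convex combination of the numbers $\mathcal{J}(S\cup\{j\})$. Step (ii) never increases $\mathcal{J}$. With $K=k+1$, the final set thus satisfies
\[
\tr R_S=\mathcal{J}(S)\le\mathcal{J}(\emptyset)=Kc_K(\mathcal{P})/c_{K-1}(\mathcal{P}).
\]

Let $\mu_1'\ge\mu_2'\ge\cdots$ be the eigenvalues of $\mathcal{P}$, whose elementary symmetric functions are the $c_i(\mathcal{P})$. Any set of $K$ indices contains at least $K-j$ indices greater than $j$. Hence
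\[
(K-j)\,c_K(\mathcal{P})\le c_{K-1}(\mathcal{P})\sum_{i>j}\mu_i' .
\]
It remains to use $\mu_i'\le\|V^{-1}\|_2^2\mu_i$ and $\tr(VR_SV^*)\le\|V\|_2^2\tr R_S$.\done

\begin{theorem}
Let $A$ be Hurwitz and diagonalizable, let $(A,B)$ be controllable, let $C$ be Gaussian as in (\ref{gauss}), and let $0<T\le\infty$. Put
\[
\chi=\kappa\sqrt{1+\frac{\|C_0\|_2^2}{p\,\delta^2}},
\]
so that $\chi=1$ if $A$ is in real modal form and $C_0=0$. The ROM $h_S$ of Algorithm 1 is stable and has order $k$, or at most $2k$ after step (iii). For every $r\ge1$, it has the following properties.

(i) Suppose that $p(k+1)\ge(1+\eta)\,r(m+p)$ for some $\eta>0$. Then, for all $u>0$ and $0<\alpha<1$,
\[
\|h-h_S\|_T\le\frac{(1+u)\,e^{10(1+1/\eta)}}{\alpha}\;\chi\,\opt_r
\]
with probability at least $1-e^{-pu^2/2}-\alpha^{\,p(k+1)-r(m+p)}$.

(ii) Let $L=p(k+1)/(r\max\{m,p\})$ and $\varepsilon>0$. If $L>16$ and $L/\ln L\ge108(1+1/\varepsilon)$, then
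\[
\EE\|h-h_S\|_T^2\le(1+\varepsilon)\,\chi^2\,\EE\,\opt_r^2 .
\]
\end{theorem}
\textbf{Proof.} The poles of the ROM are eigenvalues of $A$, so it is stable. Step (iii) does not increase the error, and we may omit it. Let $K=k+1$ and $Z=\operatorname{Re}(VR_SV^*)$. Then $Z\succeq0$, and $\tr Z\le\kappa^2\Phi_K$ by Lemma 4. Since $C$ is real, (\ref{err}) gives $\|h-h_S\|_T=|CZ^{1/2}|$. Consequently,
\begin{equation}\label{mean}
\EE\|h-h_S\|_T^2=\tr(C_0ZC_0^\top)+\delta^2p\tr Z\le\chi^2\delta^2p\,\Phi_K .
\end{equation}

(i) As a function of $G$, the error is Lipschitz with constant $\delta\|Z\|_2^{1/2}\le\chi\delta\sqrt{\Phi_K}$. By (\ref{mean}) and (F3), it exceeds $(1+u)\chi\delta\sqrt{p\Phi_K}$ with probability at most $e^{-pu^2/2}$.

Now take $\theta=\alpha e^{-10(1+1/\eta)}$ in Theorem 1. The hypothesis gives $(1+1/\eta)(N-d)\ge N$. Hence $\opt_r<\theta\delta\sqrt{p\Phi_K}$ has probability at most $\alpha^{N-d}$. Outside these two events, the stated inequality holds.

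(ii) The hypothesis gives $1-108\ln L/L\ge1/(1+\varepsilon)$. Combine Theorem 2 with (\ref{mean}).\done

\begin{remark}
TLPORK fits the $pk$ entries of $\hat C$, whereas the optimal ROM fits $r(m+p)$ parameters, including its poles. The threshold $k=(1+m/p)r$ is the point at which these counts agree. For Gaussian outputs, and up to the factor in (i), the optimality conditions that TLPORK omits are thus worth no more than the same number of additional linear parameters.
\end{remark}

\begin{remark}
Theorem 3 covers small perturbations of any stable, minimal, diagonalizable system. Use the real modal form, and scale each block of states so that the corresponding block of $C_0$ has Frobenius norm one. Then $\delta$ measures a relative perturbation of the output residues, and $\chi\le(1+n/(p\delta^2))^{1/2}$.
\end{remark}

\begin{remark}
If $B$ is Gaussian instead of $C$, the theorem applies to the transposed system. The ROM is then the one given by the dual algorithm O-TLPORK of \cite{zsd}, and the threshold is $(1+p/m)r$. When the matrix on the side with more channels is Gaussian, the threshold is at most $2r$.
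\end{remark}

\subsection{Cumulative Reduction and General Time Intervals}
The order need not be fixed in advance. Run step (ii) for $k=1,2,4,\dots$, and list the selected modes in this order, skipping repetitions. The first $j$ modes of the list contain a full selection of size greater than $j/4$. Feeding the list to TLCURE therefore gives one nested sequence of ROMs with the guarantees of Theorem 3, at the cost of a factor four in the number of modes. Modes that are needed for physical reasons can be added at any stage.

For an interval $[t_1,t_2]$, replace $B$ by $e^{At_1}B$ and $T$ by $t_2-t_1$. The set $\mathcal{R}_r$ and the span of any set of modes are invariant under time shifts. All three theorems thus hold with the Gramian of $[t_1,t_2]$.

\subsection{Computational Cost}
The entries of the Gram matrix are
\[
\mathcal{P}_{ij}=b_ib_j^*\,\frac{e^{(\lambda_i+\bar\lambda_j)T}-1}{\lambda_i+\bar\lambda_j},
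\]
so no Lyapunov equation has to be solved. Step (ii) evaluates at most $kn$ characteristic polynomials of $n\times n$ matrices, which takes a polynomial number of arithmetic operations. As in \cite{vuillemin}, the full eigendecomposition of $A$ is required. Algorithm 1 is therefore meant for systems whose modal data are available.

\section{Analytical Examples}
We give three examples. The first shows that the threshold in Theorem 3 is sharp. The second shows that an assumption on $C$ is needed, and the third that the usual dominance rule cannot replace Algorithm 1.

\medskip\textbf{Sharpness of the threshold:} Theorem 3(i) applies, with some $\eta>0$, exactly when $k\ge\lfloor(1+m/p)r\rfloor$. Let $\nu$ be a positive integer, and set
\[
r=mp\nu,\qquad \ell=(m+p)\nu,\qquad n=m\ell=(1+m/p)r .
\]
Let $A=\diag(-1,\dots,-n)$, and let each coordinate vector of $\R^m$ occur $\ell$ times among the rows of $B$. We claim that, for almost every $C$,
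\begin{equation}\label{sharp}
\opt_r=O(T^{\ell+1/2}),\qquad \min_{|S|<n}\|h-h_S\|_T\ge c\,T^{\ell-1/2}\qquad(T\to0),
\end{equation}
with $c>0$. With one mode fewer than the threshold, the error ratio therefore tends to infinity almost surely, however the modes are selected.

Let $M_i=CA^iB$. The linear map $C\mapsto(M_0,\dots,M_{\ell-1})$ is bijective, because it acts through a nonsingular Vandermonde matrix for each input. Form the $r\times r$ block Hankel matrices
\[
\mathsf H=[M_{i+j}],\qquad \mathsf H'=[M_{i+j+1}],\qquad 0\le i<m\nu,\quad 0\le j<p\nu .
\]
For a generic system of order $r$, the first $r$ rows of the observability matrix are independent, and so are the first $r$ columns of the controllability matrix. Thus $\det\mathsf H$ is a nonzero polynomial in the $M_i$, and $\mathsf H$ is invertible for almost every $C$.

Following \cite{hk}, take $\hat A=\mathsf H^{-1}\mathsf H'$, let $\hat B$ be the first block column of $I_r$, and let $\hat C$ be the first block row of $\mathsf H$. By induction, $\hat A^j\hat B$ is block column $j$ of $I_r$ for $j<p\nu$, and $\hat C\hat A^i$ is block row $i$ of $\mathsf H$ for $i<m\nu$. Hence $\hat C\hat A^{i+j}\hat B=M_{i+j}$ and $\hat C\hat A^{i+j+1}\hat B=M_{i+j+1}$. This ROM matches $M_0,\dots,M_{\ell-1}$, which proves the first part of (\ref{sharp}).

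For $|S|<n$, we have $h-h_S=De^{At}B$, where $D$ shares a column with $C$. For almost every $C$, the norm $|D|$ is thus bounded below independently of $S$ and $T$. By the bijection above, $De^{At}B/|D|$ is a polynomial of degree less than $\ell$, with coefficient norm bounded below, plus a uniform remainder $O(t^\ell)$. Rescaling $[0,T]$ to $[0,1]$ shows that its norm is at least a constant times $T^{\ell-1/2}$ for small $T$. This proves the second part.

\medskip\textbf{An exceptional output matrix:} Fix $T<\infty$ and $k$. Consider the real stable SISO system with the simple poles $\lambda_j=-2+e^{2\pi\mathrm ij/n}$ and the impulse response
\[
h(t)=\frac1n\sum_{j=1}^ne^{\lambda_jt}=e^{-2t}\sum_{l\ge0}\frac{t^{\,nl}}{(nl)!}.
\]
As $n\to\infty$, we have $\opt_1\le\|h-e^{-2t}\|_T\to0$. Let $g$ be any combination of $k$ of the modes, and let $Q$ be the monic polynomial whose roots are their poles. Fix a smooth function $\phi$, compactly supported in $(0,T)$, with $\int\phi(t)e^{-2t}dt=1$. Integration by parts gives
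\[
\int_0^T\big(e^{-2t}-g(t)\big)\,Q(-\tfrac{d}{dt})\phi(t)\,dt=Q(-2).
\]
Here $|Q(-2)|=1$, and the coefficients of $Q$ are bounded in terms of $k$. By the Cauchy--Schwarz inequality, $\|e^{-2t}-g\|_T\ge c(k,T)>0$. Hence no fixed number of modes is within a bounded factor of $\opt_1$ for all systems.

\medskip\textbf{Failure of residue dominance:} Fix $T<\infty$ and $k$, and let
\[
A=\diag(-1-\epsilon,\dots,-1-k\epsilon,-2),\qquad B=(1,\dots,1,b)^\top .
\]
Let $C$ be a standard Gaussian row vector. If $b>0$ is small and fixed, then with probability close to one the $k$ largest residues belong to the first $k$ poles. As $\epsilon\to0$, these poles merge, and $\opt_2\to0$. On the other hand, let $g$ be any combination of the first $k$ modes, and define $Q$ and $\phi$ as above. Then
\[
\int_0^T(h-g)\,Q(-\tfrac{d}{dt})\phi\,dt=b\,C_{k+1}Q(-2),\qquad |Q(-2)|\to1 .
\]
The error therefore stays bounded away from zero. Retaining the poles with the largest residues has no guarantee of the form in Theorem 3(i), even with refitted residues and an arbitrarily large ratio $k/r$.

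\section{Conclusion}
For Gaussian output matrices in modal coordinates, a stable, iteration-free, mode-preserving ROM competes with the global optimum of the time-limited $\mathcal{H}_2$ problem. The number of modes needed for a bounded error ratio has the sharp threshold $(1+m/p)r$, and a larger multiple of $r$ brings the mean-square ratio down to $1+\varepsilon$. Both statements follow from lower bounds in terms of the time-limited Gramian, which apply to every ROM of order $r$. The constants are independent of the system and the horizon, but they are large and have not been optimized. It remains open whether the extra factor of up to two for real realizations can be avoided in the SISO case, and whether the modes can be selected without a full eigendecomposition.

\end{document}
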